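# Slow Mixing at Discrete Phase Coexistence for Nondegenerate Pairwise Influence Models in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Markov chains are expected to converge slowly when a lattice model has several equilibrium phases, but proofs have relied on a small parameter or on special features of the model. We give a proof in dimensions $d\ge3$ that needs no small parameter and no monotonicity. Take any nearest-neighbor model with finitely many tile types whose weight matrix is symmetric, has positive entries and is invertible. If the model has more than one but at most countably many phases, then every local chain on the torus of side $n$ needs time $\exp(cn^{d-1})$ to mix, for all large $n$ divisible by a constant. The main ingredient is a Gaussian domination bound for every local observable of every such model, ferromagnetic or not. For $d\ge 3$ and even $n$, we deduce that the non-saturated Ising model and the ferromagnetic Potts models mix slowly at every temperature below the critical one. We also show that simulated tempering is slow across a transition with latent heat at which the hypotheses above hold. The argument does not cover $d=2$.

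## 1 Introduction

A system of tiles that attach to and detach from a lattice performs a random walk on the set of assemblies. The same walk is the simplest algorithm for sampling from the equilibrium distribution. In both settings one wants an equilibrium that is ordered and a walk that reaches it quickly.

Greenberg and Randall [16] showed that these goals conflict in the *non-saturated Ising model*, which has two types of tiles and allows empty sites. On the two-dimensional torus, the local chain is fast at sufficiently high temperature and exponentially slow at sufficiently low temperature. They observed that this behavior is common among *pairwise influence models*, in which neighboring tiles interact through an arbitrary symmetric matrix of weights. The usual explanation is that a chain passing between two phases must build an interface, whose cost is proportional to its area. We ask whether the existence of two phases is enough to force this cost.

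The answer is known in two kinds of situations. The first is perturbative. Contour arguments apply at very low temperature [16, 20] and to Potts models with very many colors [6]. The second relies on correlation inequalities or planar duality. For the Ising model, coexistence implies positive surface tension [17], and large deviation bounds of surface order hold up to the critical point [5, 19]. Planar Potts models are treated in [15]. For Potts models in dimension $d\ge3$, Pisztora's bounds [19] require percolation in slabs.

The difficulty in general is that nothing obviously prevents a diffuse interface from being cheap. The general theory shows only that an interface costs *at most* a constant times its area.

We give a lower bound for a generic pairwise influence model. Call a model *nondegenerate* if its weight matrix is symmetric, has strictly positive entries and is invertible. A *phase* is an infinite-volume Gibbs measure that is invariant and ergodic under the shifts in $2\mathbb Z^d$.

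**Theorem 1.** *Let $d\ge3$, and suppose that a nondegenerate pairwise influence model on $\mathbb Z^d$ has more than one but at most countably many phases. There are constants $c>0$ and $L$ such that the following holds for all large $n$ divisible by $L$. Any Markov chain for the Gibbs distribution on the torus of side $n$ that changes at most $cn^d$ tiles per step has mixing time at least $\exp(cn^{d-1})$.*

The exponent $d-1$ is optimal, because the standard canonical path argument bounds the mixing time of single-site dynamics by $\exp(O(n^{d-1}))$ (see [1]). The phases need not be related by a symmetry, and the temperature may be arbitrarily close to a critical point.

The proof uses only that the values of some observable in the different phases do not fill an interval. This can be checked without classifying the phases, which gives the next result. Here $\beta_c$ is the inverse temperature at which the symmetry between the tile types is first broken.

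**Theorem 2.** *Let $d\ge3$ and $\beta>\beta_c$. For the non-saturated Ising model, and for the ferromagnetic Potts model with any number $k\ge2$ of colors, every local chain on the torus of side $n$ has mixing time at least $\exp(cn^{d-1})$ for all large even $n$, where $c>0$ does not depend on $n$.*

To our knowledge this range of temperatures is new for the non-saturated model and for Potts models with general $k\ge3$. The method also gives a lattice counterpart of the mean-field tempering bound of Bhatnagar and Randall [2].

**Theorem 3.** *Let $d\ge 3$ and consider the weights $e^{\beta J_{a,b}}$, with $J$ symmetric. Suppose that at $\beta=\beta_0$ the model is nondegenerate and has at most countably many phases, not all of the same energy density. Fix $\beta_-<\beta_0<\beta_+$. Any simulated tempering chain with local moves that gives the levels $\beta_-$ and $\beta_+$ at least inverse polynomial weight has mixing time at least $\exp(cn^{d-1})$, for some $c>0$ and all large even $n$.*

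Two ideas go into the proofs. First, we extend the Gaussian domination bound of Fröhlich, Simon and Spencer [11] from the spins of a ferromagnet to all local observables of all nondegenerate models. The trace inequality we use comes from their argument. The new point is that an invertible weight matrix turns every local observable into a local operator on a single layer.

Second, for $d\ge3$ this bound makes the fluctuations of block averages summable over scales, even after conditioning on a very unlikely event. A compactness argument then supplies the small parameter for a Peierls argument.

Section 2 defines the models, and Section 3 collects standard tools. Section 4 proves Gaussian domination. Section 5 proves Theorem 1, and Section 6 proves Theorems 2 and 3.

## 2 Pairwise influence models and their phases

### 2.1 General models

Let $\Lambda=(\mathbb Z/n\mathbb Z)^d$, where $n$ is always even. A configuration $\sigma$ assigns one of $q$ tile types to each site. Given a nondegenerate $q\times q$ matrix $w$, the Gibbs distribution is
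$$\pi(\sigma)=\frac1Z\prod_{\{x,y\}}w_{\sigma(x),\sigma(y)},$$
where the product is over nearest-neighbor pairs. Tile concentrations can be absorbed into $w$ without affecting nondegeneracy. We write $\pi(F)$ for the expectation of $F$.

A function $g$ of the configuration is *local* if it depends on finitely many sites. Its translate is $g_x(\sigma)=g(\sigma(x+\cdot))$, and $\theta_ig$ is its mirror image in the hyperplane $x_i=0$.

A site is *even* if all of its coordinates are even. A *cube of side $r$* is a set $x+\{0,\dots,r-1\}^d$ with $x$ and $r$ even. For a cube $Q$, let $g_Q$ be the average of $g_x$ over the even sites $x\in Q$. We write $\bar g$ for $g_\Lambda$.

### 2.2 Phases

For a finite box $B$, let $\gamma_BF$ be the expectation of $F$ when the tiles in $B$ are resampled according to the weights, given the tiles outside $B$. A probability measure $\rho$ on configurations of $\mathbb Z^d$ is a *Gibbs measure* if $\rho(F-\gamma_BF)=0$ for all $B$ and all local $F$.

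We call $\rho$ *invariant* if it is invariant under $2\mathbb Z^d$, and a *phase* if it is also ergodic. Lemma 2 will show that longer periods do not occur. For a local function $g$, put
$$V(g)=\{\rho(g):\rho\text{ is a phase}\}.$$

Every invariant Gibbs measure $\rho$ is a mixture of phases [13, Chapter 14]. By the ergodic theorem, the average of $g$ over $\{0,\dots,r-1\}^d$ therefore converges in $L^1(\rho)$, as $r\to\infty$, to an invariant function $g^*$ that almost surely lies in $V(g)$.

### 2.3 The non-saturated Ising and Potts models

Take $k\ge2$ tile types $1,\dots,k$ and an empty symbol $0$, and fix $J_1>J_2>0$. Two equal tiles have weight $\lambda=e^{\beta J_1}$, two different tiles have weight $\mu=e^{\beta J_2}$, and any pair containing $0$ has weight $1$. The case $k=2$ is the non-saturated Ising model of [16]. Forbidding $0$ gives the ferromagnetic Potts model.

For $\beta>0$ both matrices are positive definite, and hence nondegenerate. We define $\beta_c$ as the infimum of the $\beta>0$ for which, in some phase, the $k$ tile types do not all have the same density.

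## 3 Markov chains and basic tools

### 3.1 Mixing times and conductance

A chain with stationary distribution $\pi$ is *local* if each step changes at most one site. The attach and detach chain of [16] is an example. The *mixing time* $\tau$ is the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every initial state. We use the conductance bound in the following form [18, Chapter 7].

**Theorem 4.** *Let $0<\pi(S)\le1/2$, and let $\partial S$ be the set of states in $S$ from which the chain can leave $S$ in one step. Then $\tau\ge\pi(S)/(4\pi(\partial S))$.*

### 3.2 Tools for bounding probabilities

Write $H(\nu|\pi)$ for relative entropy. Jensen's inequality gives, for every distribution $\nu$ and function $F$,
$$\nu(F)\le H(\nu|\pi)+\log\pi(e^F).\tag{1}$$
If $\nu$ is $\pi$ conditioned on an event $A$, then $H(\nu|\pi)=-\log\pi(A)$.

For a Gibbs measure $\rho$, let $\rho^{(n)}$ be its marginal on $\{0,\dots,n-1\}^d$, regarded as a distribution on the torus.

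**Lemma 1.** *There is $C_0=C_0(w,d)$ such that $\rho^{(n)}\le e^{C_0n^{d-1}}\pi$ pointwise. In particular, $H(\rho^{(n)}|\pi)\le C_0n^{d-1}$.*

*Proof.* Only $O(n^{d-1})$ edges leave the box or wrap around the torus, and the weights are bounded above and away from zero. Both distributions are therefore within a factor $e^{O(n^{d-1})}$ of the Gibbs distribution of the box with free boundary. □

Our models are reflection positive in coordinate hyperplanes through sites. Indeed, given the tiles on two opposite hyperplanes, the two halves of the torus are independent, and their laws are mirror images. This yields the *chessboard estimate* [3, 10].

**Theorem 5.** *Let $n=bm$ with $b$ even, and cover the torus by the $N=b^d$ blocks $mz+\{0,\dots,m\}^d$. Let $X_z$ be a function of the tiles in block $z$. Suppose that reflection in the common face of any two neighboring blocks exchanges their functions. Then for any sets $I_z\subseteq\mathbb R$,*
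$$\pi(X_z\in I_z\text{ for all }z)\le\prod_z\pi(X_y\in I_z\text{ for all }y)^{1/N}.$$

We also need three standard facts about the grid $\{1,\dots,M\}^d$ (see [8, 21]). A set is *$\ast$-connected* if it is connected when points at $\ell^\infty$-distance one are considered adjacent.

* A set $A$ with $|A|\le\frac34M^d$ has at least $c_d|A|^{(d-1)/d}$ neighbors outside $A$.
* If a set separates two points outside it, then so does one of its $\ast$-components.
* At most $C_d^{\,s}$ $\ast$-connected sets of size $s$ contain a given point.

## 4 Gaussian domination

The following theorem holds in every dimension, and it is where invertibility is used.

**Theorem 6.** *Let $w$ be nondegenerate, let $g$ be local, and let $u$ be one of the functions*
$$g-\theta_ig,\qquad g_{2e_i}-g,\qquad g-\gamma_Bg.$$
*There is a constant $C$ such that, for all large even $n$ and all $h:\Lambda\to\mathbb R$,*
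$$\pi\Big(\exp\sum_xh_xu_x\Big)\le\exp\Big(C\sum_xh_x^2\Big).\tag{2}$$
*The constant and the lower bound on $n$ can be chosen uniformly over symmetric matrices near $w$.*

*Proof.* The function $g_{2e_i}-g$ is the sum of $\theta_ig-g$ and the translate by $e_i$ of $g_{e_i}-\theta_i(g_{e_i})$. By the Cauchy–Schwarz inequality it suffices to treat the first and third cases. We may take $i=d$. Choose $s$ so that $(-s,s)^d$ contains the support of $u$ and, in the third case, the box $B$.

*The transfer matrix.* Cut the torus into layers $x_d=t$, and write $\sigma_t$ for the configuration of layer $t$. We work with matrices indexed by the configurations of one layer. Let $D$ be the diagonal matrix whose entry is the product of the weights of the edges inside the layer. Let $W$ be the tensor product of one copy of $w$ for each site of the layer. Then
$$T=D^{1/2}WD^{1/2}$$
is symmetric and invertible, and $Z=\operatorname{tr}T^n$.

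Say that a matrix is *supported* on a set $S$ of sites if it acts as the identity on the tensor factors outside $S$. Conjugation by $W^{\pm1}$ preserves the support. Conjugation by $D^{\pm1/2}$ enlarges it by distance at most one, because the factors of $D$ that do not meet $S$ cancel. So conjugation by $T^t$ enlarges the support by distance at most $2|t|$.

*From functions to matrices.* For a function $F$ of the layers $-s,\dots,s$, define
$$K_F(\sigma_{-s},\sigma_s)=\sum_{\sigma_{-s+1},\dots,\sigma_{s-1}}F(\sigma)\prod_{t=-s}^{s-1}T(\sigma_t,\sigma_{t+1}),\qquad \widehat F=T^{-s}K_FT^{-s}.$$
The map $F\mapsto\widehat F$ is linear and sends $1$ to the identity. Suppose that $F=\prod_tF_t(\sigma_t)$, and regard each $F_t$ as a diagonal matrix. Then
$$\widehat F=\prod_{t=-s}^{s}T^tF_tT^{-t},\tag{3}$$
with the factors in increasing order of $t$.

Expanding $u$ as a sum of such products shows that $A=\widehat u$ is supported on $[-3s,3s]^{d-1}$. For large $n$ its operator norm does not depend on $n$, and it is continuous in $w$.

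The matrix $A$ is antisymmetric. In the first case this holds because reversing the order of the layers transposes $K_F$, while $\theta_du=-u$. In the third case, summing first over the tiles in $B$ gives $K_u=0$. Hence, for real $h$,
$$\|I+hA\|^2=\|I+h^2A^{\mathsf T}A\|\le\exp(h^2\|A\|^2).\tag{4}$$

*Separated sites.* Color $\mathbb Z/n\mathbb Z$ greedily with $12s+1$ colors, so that points of the same color are more than $6s$ apart. Doing this in every coordinate partitions $\Lambda$ into $(12s+1)^d$ classes. Suppose first that $h$ is supported on one class.

For each height $t$ that occurs in the class, let $G_t$ be the product of $1+h_xu_x$ over the sites of the class at that height. In (3), the matrices that come from different sites $x$ have disjoint supports, so they commute. The matrix $U_t$ associated with $G_t$, recentered at height $t$, is therefore the product of translates of the matrices $I+h_xA$.

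Let $t_1,\dots,t_p$ be the heights in cyclic order, and let $a_1,\dots,a_p$ be the gaps between them. The gaps exceed $2s$ and sum to $n$. Hölder's inequality for traces, with exponent $n/a_j$ on the factor $T^{a_j}$, gives
$$\pi\Big(\prod_x(1+h_xu_x)\Big)=\frac{\operatorname{tr}(U_{t_1}T^{a_1}\cdots U_{t_p}T^{a_p})}{\operatorname{tr}T^n}\le\frac{\operatorname{tr}|T|^n}{\operatorname{tr}T^n}\prod_j\|U_{t_j}\|.$$
The last ratio equals one because $n$ is even. By (4), the right side is at most $\exp(\frac12\|A\|^2\sum_xh_x^2)$.

If $|h_x|\|u\|_\infty\le1/2$, then $e^{h_xu_x}\le(1+h_xu_x)\exp(h_x^2\|u\|_\infty^2)$. Otherwise $e^{h_xu_x}\le\exp(2h_x^2\|u\|_\infty^2)$. Applying the previous bound to the sites of the first kind proves (2) for a single class. Hölder's inequality over the classes proves it in general. □

**Lemma 2.** *If a Gibbs measure $\rho$ of a nondegenerate model is invariant under a subgroup of finite index in $\mathbb Z^d$, then it is invariant under $2\mathbb Z^d$ and under each $\theta_i$.*

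*Proof.* Let $u$ be $g-\theta_ig$ or $g_{2e_i}-g$. Set $h_x=t$ at the points of the subgroup in $\{0,\dots,n-1\}^d$, and $h_x=0$ elsewhere. Apply (1) to $\rho^{(n)}$, use Lemma 1 and Theorem 6, and let $n\to\infty$. This gives $t\rho(u)\le Ct^2$ for every real $t$, so $\rho(u)=0$. □

## 5 Slow mixing at phase coexistence

Throughout this section $d\ge3$, the matrix $w$ is nondegenerate, $g$ is local and $V=V(g)$. We write $\pi'$ for the Gibbs distribution of a symmetric matrix $w'$ near $w$. The set $V$ always refers to $w$. Constants denoted by $C$ may depend on $w$, $g$ and $d$.

Our main estimate says that an average of $g$ can take a value that no phase takes only at a cost of surface order.

**Theorem 7.** *Let $I$ be a compact interval disjoint from $V$. There are $c,\epsilon>0$ and $m_0$ with the following property. If $\|w'-w\|\le\epsilon$ and $R_1,\dots,R_N$ are disjoint cubes of side $m$ in the torus, where $n\ge m\ge m_0$, then*
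$$\pi'(g_{R_j}\in I\text{ for all }j)\le\exp(-cNm^{d-1}).$$
*In particular, $\pi'(\bar g\in I)\le\exp(-cn^{d-1})$.*

This is a converse to the forbidden gap argument of Biskup and Kotecký [4], which starts from a small bound on bad blocks and deduces a gap between the phases. We first compare averages at different scales. We then prove a Peierls estimate for large cubes, and finally count interfaces.

### 5.1 Averages at different scales

**Lemma 3.** *Let $\ell$ be a power of two, let $n\ge2\ell$ be large enough for Theorem 6, and let $\mathcal Q$ be a family of $N$ disjoint cubes of side $\ell$. Suppose that $H(\nu|\pi')\le N\sqrt\ell$. For a power of two $r$ with $2\le r\le\ell$, let $\mathcal Q_r$ be the subdivision of $\mathcal Q$ into cubes of side $r$. Write $Q(P)$ for the member of $\mathcal Q$ that contains $P\in\mathcal Q_r$. Then, for every $i$,*
$$\frac1{|\mathcal Q_r|}\sum_{P\in\mathcal Q_r}\nu\big(|g_{P+re_i}-g_P|\big)\le Cr^{-1/4},\tag{5}$$
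$$\frac1{|\mathcal Q_r|}\sum_{P\in\mathcal Q_r}\nu\big(|g_P-g_{Q(P)}|\big)\le Cr^{-1/4}.\tag{6}$$

*Proof.* Put $u=g_{2e_i}-g$, $\Delta_P=g_{P+re_i}-g_P$ and $N_r=|\mathcal Q_r|$. Telescoping gives $\Delta_P=\sum_xa_xu_x$. Here $a$ is supported on the even sites of $P\cup(P+re_i)$, and $0\le a_x\le(r/2)^{1-d}$. Thus $\sum_xa_x^2\le2(r/2)^{2-d}$.

Each site lies in at most two of the sets $P\cup(P+re_i)$. Apply Theorem 6 to $t\sum_P\pm\Delta_P$ and sum over the choices of signs. For $t>0$ we get
$$\pi'\Big(\exp t\sum_P|\Delta_P|\Big)\le2^{N_r}\exp(CN_rt^2r^{2-d}).$$
Also $H(\nu|\pi')/N_r\le\sqrt\ell\,(r/\ell)^d\le\sqrt r$. By (1), the left side of (5) is at most
$$\frac{\sqrt r+\log2}{t}+Ctr^{2-d}.$$
Since $d\ge3$, the choice $t=r^{3/4}$ proves (5).

For $r<\ell$, let $P^+\in\mathcal Q_{2r}$ be the parent of $P$. The value $g_{P^+}$ is the mean of the values of its $2^d$ children. So $|g_P-g_{P^+}|$ is at most the sum of the absolute differences between adjacent children. By (5), its expectation averaged over $P$ is at most $Cr^{-1/4}$. Summing this geometric series over the scales $r,2r,\dots,\ell/2$ proves (6). □

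The first consequence is an ergodic theorem that is uniform over all Gibbs measures.

**Lemma 4.** *Let $P$ be a cube whose side $r$ is a power of two. Every invariant Gibbs measure $\rho$ satisfies $\rho(|g_P-g^*|)\le Cr^{-1/4}$. Moreover, $V$ is compact.*

*Proof.* Fix a power of two $\ell\ge r$, and let $n\to\infty$ through multiples of $\ell$. Take $\nu=\rho^{(n)}$, and let $\mathcal Q$ be a tiling of the torus. By Lemma 1, the hypothesis of Lemma 3 holds for large $n$.The cubes near the boundary of $\{0,\dots,n-1\}^d$ form a vanishing fraction. So for a cube $Q$ of side $\ell$, the average of $\rho(|g_P-g_Q|)$ over the cubes $P$ in its subdivision is at most $Cr^{-1/4}$. Now let $\ell\to\infty$. Since $g_Q\to g^*$ in $L^1$, and $\rho(|g_P-g^*|)$ does not depend on the position of $P$, the first claim follows.

Suppose that $\rho_j$ are phases with $\rho_j(g)\to v$, and let $\rho$ be a weak limit point. Then $\rho$ is an invariant Gibbs measure, and $\rho(|g_P-v|)\le Cr^{-1/4}$ for every $r$. Hence $g^*=v$ almost surely, and $v\in V$. □

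### 5.2 A Peierls estimate

Fix $\delta>0$. Call a cube $Q$ of side $\ell$ *good* if
$$\operatorname{dist}(g_Q,V)\le\delta\quad\text{and}\quad|g_{Q+\ell e_i}-g_Q|\le\delta\ \text{ for all }i,$$
and call it *bad* otherwise.

**Lemma 5.** *Let $\ell$ be a sufficiently large power of two. If $n\ge2\ell$ and $\|w'-w\|\le1/\ell$, then any $N$ disjoint cubes of side $\ell$ are all bad with $\pi'$-probability at most $e^{-N\sqrt\ell}$.*

*Proof.* Suppose not. Then there is a sequence of counterexamples $(\ell,n,w',\mathcal Q)$ with $\ell\to\infty$. Let $\nu$ be $\pi'$ conditioned on all $N$ cubes of $\mathcal Q$ being bad, so that $H(\nu|\pi')\le N\sqrt\ell$.

Let $E$ be the set of even sites in these cubes. Let $\bar\nu$ be the law of a $\nu$-random configuration, extended periodically and viewed from a uniformly random site of $E$. Along a subsequence, $\bar\nu$ converges weakly to a measure $\rho$. This measure is invariant, because a shift by $2e_i$ changes only a fraction $O(1/\ell)$ of $E$.

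We claim that $\rho$ is a Gibbs measure for $w$. Fix a local function $F$ and a box $B$, and put $u=F-\gamma'_BF$, where $\gamma'$ is defined using $w'$. By (1) and Theorem 6, for every real $t$,
$$t\,\bar\nu(u)\le\frac{N\sqrt\ell}{|E|}+C_{F,B}\,t^2.$$
Since $|E|=N(\ell/2)^d$, the first term on the right tends to zero. Passing to the limit and then letting $t\to0$ from both sides gives $\rho(F-\gamma_BF)=0$, as claimed.

Fix a power of two $r\ge2$, and put $P_0=\{0,\dots,r-1\}^d$. Lemma 4 gives $\rho(\operatorname{dist}(g_{P_0},V))\le Cr^{-1/4}$. By weak convergence,
$$\frac1{|E|}\sum_{x\in E}\nu\big(\operatorname{dist}(g_{x+P_0},V)\big)\le Cr^{-1/4}+o(1).$$

The cubes $x+P_0$ with $x\in E$ are exactly the members of the families $(\mathcal Q+y)_r$, where $y$ ranges over the even sites of $P_0$. Apply (6) to each family $\mathcal Q+y$, and note that $|g_{Q+y}-g_Q|=O(r/\ell)$. We obtain
$$\frac1N\sum_{Q\in\mathcal Q}\nu\big(\operatorname{dist}(g_Q,V)\big)\le Cr^{-1/4}+o(1).$$

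Under $\nu$ every cube of $\mathcal Q$ is bad. Adding (5) at scale $\ell$ for each direction therefore gives
$$\delta\le Cr^{-1/4}+C\ell^{-1/4}+o(1).$$
If $r$ was chosen large enough, this is a contradiction. □

### 5.3 Counting interfaces

We need a family of possible interfaces with little entropy. These play the role of the fat faults of [16]. The lemma below is a counting version of a percolation estimate of Deuschel and Pisztora [8].

**Lemma 6.** *For $0<\delta<1$ there are $K,c_1>0$, depending only on $d$ and $\delta$, and for each $M$ a family of subsets of $\{1,\dots,M\}^d$, called faults, with the following properties.*

1. *Every fault has at least $c_1M^{d-1}$ points, and at most $K^s$ faults have $s$ points.*
2. *If every component of the complement of a set $B$ has at most $(1-\delta)M^d$ points, then $B$ contains a fault.*

*Proof.* Put $\alpha=d/(d-1)\le3/2$. We first show that for a set $\Gamma$ of size $s$, all but at most $Cs^\alpha$ points of the grid lie in one component of the complement of $\Gamma$.

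If some component has at least $M^d/4$ points, apply the isoperimetric inequality to the union of the other components. Otherwise, either $s\ge M^d/2$, or some union of components has between $M^d/4$ and $M^d/2$ points. In both cases $M^d\le Cs^\alpha$, and there is nothing to prove.

Now let $B$ be as in part 2. Let $\Gamma_1,\Gamma_2,\dots$ be its $\ast$-components, with sizes $s_1\ge s_2\ge\cdots$. Consider the points that lie, for every $j$, in the largest component of the complement of $\Gamma_j$. No two of them are separated by $B$. Hence $C\sum_js_j^\alpha\ge\delta M^d$, and so
$$\sum_js_j^\alpha\ge8\eta M^d$$
for some $\eta=\eta(d,\delta)\in(0,1)$.

The terms with $s_j\le\eta(M^d/j)^{1/2}$ contribute at most
$$\eta\sum_{j\le M^d}(M^d/j)^{3/4}\le4\eta M^d.$$
There is therefore a last index $p$ with $s_p>\eta(M^d/p)^{1/2}$. The size $s$ of $\Gamma_1\cup\dots\cup\Gamma_p$ satisfies
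$$s^\alpha\ge4\eta M^d\qquad\text{and}\qquad s\ge\eta(pM^d)^{1/2}.\tag{7}$$

Define a fault to be any set whose size $s$ and number $p$ of $\ast$-components satisfy (7). It remains to count the faults of size $s$. There are at most $2^s$ choices for $p$ and the sizes of the components. The number of ways to choose one point in each component is at most
$$\binom{M^d}{p}\le\exp\big(2(pM^d)^{1/2}\big)\le e^{2s/\eta}.$$
Finally, there are at most $C_d^{\,s}$ choices for the components themselves. □

*Proof of Theorem 7.* Scale $g$ so that $|g|\le1$. Write $I=[a,b]$, and choose $\delta\in(0,1)$ with $4\delta\le\operatorname{dist}(I,V)$. Fix $\ell$ so large that Lemma 5 holds and $Ke^{-\sqrt\ell}\le1/(2e)$.

Place in each $R_j$ a grid of $M^d$ cubes of side $\ell$, where $M=\lfloor m/\ell\rfloor$. For large $m$, the mean of $g_Q$ over this grid is within $\delta$ of $g_{R_j}$.

Every good cube is either *low*, with $g_Q\le a-3\delta$, or *high*, with $g_Q\ge b+3\delta$. Two adjacent good cubes are of the same kind. If more than a fraction $1-\delta$ of the grid were low, the mean would be less than $a-\delta$. If more than that fraction were high, the mean would exceed $b+\delta$.

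So when $g_{R_j}\in I$, no connected set of good cubes has more than $(1-\delta)M^d$ members. By Lemma 6, the grid then contains a fault made of bad cubes. We choose a fault in each $R_j$ and apply Lemma 5 to their union. This gives
$$\pi'(g_{R_j}\in I\text{ for all }j)\le\Big(\sum_{s\ge c_1M^{d-1}}K^se^{-s\sqrt\ell}\Big)^N\le\exp(-c_1NM^{d-1}).$$
Since $\ell$ is fixed, the theorem follows. □

### 5.4 The bottleneck

Without a symmetry, one phase might be exponentially less likely than another on the torus. We therefore have to bound the weight of the cut relative to the weight of the phase that it encloses. The next theorem is the precise form of Theorem 1.

**Theorem 8.** *Suppose that $V(g)$ is not an interval for some local $g$. Then the conclusion of Theorem 1 holds.*

Theorem 1 follows, because two distinct phases differ on some local function, and a countable set with at least two points is not an interval.

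*Proof.* By Lemma 2, we may average $g$ over the coordinate reflections without changing $V$. So assume that $\theta_ig=g$ for all $i$, and that $g$ is supported in $[-s,s]^d$. Since $V$ is compact, there is an interval $I=[v-2\delta,v+2\delta]$ that is disjoint from $V$ and has points of $V$ on both sides.

Let $c$ be given by Theorem 7. Fix an even integer $b\ge2C_0/c$, and put $N=b^d$ and $L=2b$. Write $n=bm$, where $m$ is even.

Let $X_z$ be the average of $g_x$ over the even sites of $mz+[s,m-s]^d$. These functions satisfy the hypothesis of Theorem 5. Each differs by $O(1/m)$ from the average of $g$ over the cube $mz+\{0,\dots,m-1\}^d$. So for large $m$, Theorem 7 gives
$$\pi(|X_z-v|\le\delta\text{ for all }z)\le\exp(-cNm^{d-1}).\tag{8}$$

Consider the disjoint events $\{X_z<v\text{ for all }z\}$ and $\{X_z>v\text{ for all }z\}$. Let $S$ be one of them with $\pi(S)\le1/2$, and let $\rho$ be a phase with $\rho(g)$ on the corresponding side of $v$. Since $N$ is fixed, the ergodic theorem gives $\rho^{(n)}(S)\to1$. By Lemma 1, for large $n$,
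$$\pi(S)\ge\tfrac12\exp(-C_0n^{d-1}).\tag{9}$$

If $c'>0$ is small enough, changing $c'n^d$ tiles changes every $X_z$ by at most $\delta$. For a chain with steps of this size, every state of $\partial S$ has a block with $|X_z-v|\le\delta$. Apply Theorem 5 with this condition on that block and the condition defining $S$ on all other blocks. By (8),
$$\pi(\partial S)\le N\,\pi(S)^{1-1/N}\exp(-cm^{d-1}).$$
Now use (9) and $n^{d-1}/N=m^{d-1}/b$. We get
$$\frac{\pi(\partial S)}{\pi(S)}\le2N\exp\big(-(c-C_0/b)m^{d-1}\big)\le2N\exp(-cm^{d-1}/2).$$
Theorem 4 completes the proof. □

## 6 Applications

### 6.1 The non-saturated Ising and Potts models

We must show that for $\beta>\beta_c$ every phase has a dominant tile type. This uses standard random-cluster ideas [9, 14]. We give the details because we need the conclusion for every phase at every such temperature.

Put $p_1=\mu-1$ and $p_2=\lambda/\mu-1$. Both are strictly increasing in $\beta$, and
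$$w_{a,b}=\big(1+p_1\mathbf 1[a\ne0,\,b\ne0]\big)\big(1+p_2\mathbf 1[a=b\ne0]\big).$$
Given the tiles, open bonds independently as follows. Each edge between two occupied sites receives a *weak bond* with probability $p_1/(1+p_1)$. Each edge between two equal tiles receives a *strong bond* with probability $p_2/(1+p_2)$.

A *cluster* is a component of the graph of strong bonds. Given that a finite occupied set is a cluster, its tile type is uniformly distributed.

**Lemma 7.** *For $\beta>\beta_c$ there is $\eta>0$ with the following property. In every phase there is almost surely exactly one infinite cluster, and its density is at least $\eta$.*

*Proof.* Let $\psi_\beta$ be the law of the bonds on the torus. Summing over the tiles shows that a bond configuration has weight
$$p_1^{\#\text{weak bonds}}\;p_2^{\#\text{strong bonds}}\;k^{\#\text{clusters}}\;\kappa^{\#\text{sites meeting no bond}}.$$
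Here single sites count as clusters. We have $\kappa=1+1/k$ in the non-saturated model and $\kappa=1$ in the Potts model.

Given all other bonds, the odds that a weak bond is open are $p_1\kappa^{-a}$, and the odds for a strong bond are $p_2\kappa^{-a}k^{-b}$. The exponent $a$ counts the endpoints that meet no other bond. The exponent $b$ is $0$ if the endpoints are joined by other strong bonds, and $1$ otherwise. These odds are increasing in the other bonds, and they are bounded above and away from zero.

Let $\phi$ be the law of the bonds in a phase, averaged over the shifts in $\{0,1\}^d$. It is translation invariant. By (1) and Lemma 1, for every local function $F$ of the bonds, every $A\subseteq\Lambda$ and every fixed real $t$,
$$t|A|\,\phi(F)\le\log\psi_\beta\Big(\exp t\sum_{x\in A}F_x\Big)+O(n^{d-1}).\tag{10}$$

*Uniqueness.* Let $\epsilon>0$ be a lower bound for the conditional probabilities of single bonds under $\psi_\beta$. Fix a bond $e$, a state $\xi$ for it, and a local event $E$ that does not involve $e$. Put
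$$F=\mathbf 1_E\,\big(\epsilon-\mathbf 1[e\text{ is in state }\xi]\big).$$
Take $A$ of positive density and so sparse that the functions $F_x$, $x\in A$, have disjoint supports.

Conditionally on all bonds other than $e+x$, the variable $F_x$ has nonpositive mean and $|F_x|\le1$. So the logarithm in (10) is at most $t^2|A|$ for $0<t<1$. Letting $n\to\infty$ and then $t\to0$ gives $\phi(F)\le0$. Thus $\phi$ has finite energy. By the theorem of Burton and Keane [7], there is at most one infinite cluster.

*Existence.* Choose $\beta'<\beta$ at which some phase has unequal tile densities, and let $\phi'$ be its averaged bond law. Finite clusters contribute equally to all types. So $\eta=\phi'(0\text{ is in an infinite cluster})$ is positive.

Let $F$ be an increasing local function, and put $Y=\sum_{x\in\Lambda}F_x$. Write $\psi^t$ for $\psi$ reweighted by $e^{tY}$. This reweighting changes all conditional odds by a factor $e^{O(t)}$. Raising $\beta'$ to $\beta$ multiplies them by at least a constant greater than one. So for small $t>0$, independent of $n$, Holley's criterion [14] shows that $\psi_\beta^{-t}$ stochastically dominates $\psi_{\beta'}^{t}$. By convexity,
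$$\log\psi_{\beta'}(e^{tY})\le t\,\psi^t_{\beta'}(Y)\le t\,\psi_\beta^{-t}(Y)\le-\log\psi_\beta(e^{-tY}).$$
Applying (10) at both ends gives $\phi'(F)\le\phi(F)$. Finally, let $F$ indicate that the cluster of the origin has at least $R$ sites, and let $R\to\infty$. □

The uniqueness step also shows that under $\phi$ each strong bond is open with conditional probability at least $p_2/(p_2+k\kappa^2)$. This tends to one as $\beta\to\infty$, so $\beta_c$ is finite.

*Proof of Theorem 2.* For each type $j$, put
$$g^{(j)}=2^{-d}\sum_{x\in\{0,1\}^d}\Big(\mathbf 1[\sigma(x)=j]-\frac1k\mathbf 1[\sigma(x)\ne0]\Big),$$
and let $g=g^{(1)}$.

In a phase, the joint law of tiles and bonds is ergodic. So the infinite cluster has a deterministic type and a deterministic density $\zeta\ge\eta$. The mean of $g$ is then either $\zeta(1-1/k)$ or $-\zeta/k$. Hence $V(g)$ is disjoint from $I=[-\eta/(2k),\eta/(2k)]$, and Theorem 7 gives $\pi(\bar g\in I)\le e^{-cn^{d-1}}$.

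The variables $\bar g^{(j)}$ are identically distributed and sum to zero. So $\pi(\bar g\ge0)$ and $\pi(\bar g\le0)$ are both at least $1/k$. Let $S$ be the less likely of the events $\{\bar g>0\}$ and $\{\bar g<0\}$. For large $n$ we have $1/(2k)\le\pi(S)\le1/2$ and $\partial S\subseteq\{\bar g\in I\}$. Apply Theorem 4. □

### 6.2 Simulated tempering

A simulated tempering chain moves on pairs $(\sigma,j)$ and has stationary distribution $\Pi(\sigma,j)=p_j\pi_{\beta_j}(\sigma)$. Each step may change the level $j$ and at most one tile. The inverse temperatures $\beta_1,\beta_2,\dots$ and the weights $p_j$ may depend on $n$.

*Proof of Theorem 3.* Choose a local function $g$ such that $n^d\bar g=\sum_{\{x,y\}}J_{\sigma(x),\sigma(y)}$. At $\beta_0$ the set $V(g)$ is compact and countable, and it has at least two points. So some interval $[v-2\delta,v+2\delta]$ is disjoint from $V(g)$ and has points of $V(g)$ on both sides. By Theorem 7 there is $\epsilon>0$ such that
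$$\pi_\beta(|\bar g-v|\le\delta)\le e^{-cn^{d-1}}\tag{11}$$
whenever $|\beta-\beta_0|\le\epsilon$. We may assume that $\epsilon\le|\beta_\pm-\beta_0|$.

As in (9), we have $\pi_{\beta_0}(\bar g\ge v+2\delta)\ge\frac12e^{-C_0n^{d-1}}$. The distribution $\pi_\beta$ is $\pi_{\beta_0}$ reweighted by $\exp((\beta-\beta_0)n^d\bar g)$. So for $\beta\ge\beta_0+\epsilon$,
$$\pi_\beta(\bar g\le v+\delta)\le2\exp(C_0n^{d-1}-\epsilon\delta n^d).$$
The symmetric bound holds for $\beta\le\beta_0-\epsilon$. Thus, for large $n$, inequality (11) holds for all $\beta$ at once. Moreover, $\pi_{\beta_+}(\bar g>v)$ and $\pi_{\beta_-}(\bar g<v)$ both tend to one.

Under $\Pi$, each of the events $\{\bar g>v\}$ and $\{\bar g<v\}$ therefore has at least inverse polynomial probability. The chain can leave either event only from states with $|\bar g-v|\le\delta$, and these have total probability at most $e^{-cn^{d-1}}$. Theorem 4 completes the proof. □

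## 7 Conclusions

In three or more dimensions, a nondegenerate tile system with at least two and at most countably many phases cannot be rapidly mixing under local moves on the torus. No tuning of the temperature or the bond strengths avoids the bottleneck while these hypotheses hold. The choice of the torus matters, since boundary conditions that select a phase can permit polynomial mixing, as in the planar Ising model [12].

The two-dimensional case remains open for general models. Theorem 6 holds there, but it bounds the change of a block average only by a constant at each scale, so the series in Lemma 3 diverges. Zero weights and singular matrices also need a new idea, because the transfer matrix can no longer be inverted locally.

We do not know whether a nondegenerate model can have several phases while $V(g)$ is an interval for every local $g$. If it cannot, then Theorem 8 removes the countability hypothesis from Theorem 1.
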